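# A Short Convergence Proof for Accelerated Dual Ascent with Local Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Local Accelerated Dual Ascent (Local ADA) alternates several local stochastic gradient steps with one accelerated step on the dual variables. Yang, Zeng, Pan, Yildirim and Qiu (2026) proved that, on strongly convex problems, it converges for any number of local steps and has near-optimal communication complexity when that number is large enough. We give a short proof of their full theorem, for the same algorithm and under the same assumptions. It consists of two inequalities, one for the dual step and one for the local steps, whose coupling terms cancel when they are added. One explicit choice of parameters covers all regimes, and the resulting bounds depend more mildly on the condition number and the spectral gap.

## 1. Introduction

A network of $M$ clients seeks the minimizer $x_\star$ of

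$$F(x)=\frac1M\sum_{m=1}^M F_m(x),\qquad x\in\mathbb R^n. \tag{1}$$

Client $m$ sees only noisy gradients of $F_m$ and exchanges messages only with its neighbors. Let $\kappa$ be the local condition number and $p$ the spectral gap of the network. Nesterov's method on the dual of (1) needs $\widetilde{\mathcal O}(\sqrt{\kappa/p})$ communication rounds, which is optimal (Scaman et al., 2017). Each dual gradient, however, requires solving a local minimization problem.

Local ADA replaces that minimization by $K$ warm-started steps of stochastic gradient descent (SGD). The main theorem of Yang et al. (2026) is their Theorem 2.4, made explicit as their Theorem C.2. It gives convergence for every $K\ge1$. For any $\alpha\in[1/2,1]$, it also gives accuracy $\epsilon$ in $\widetilde{\mathcal O}((\kappa/p)^\alpha)$ rounds once $K$ is of order $1/\epsilon$.

Their proof first analyzes inexact accelerated descent. It then adapts that calculation to a three-term potential containing the Lagrangian gap. This leaves six conditions on the parameters, which are solved in separate cases according to $\alpha$ and $K$. This paper addresses the following question.

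> *Can one short argument cover every number of local steps and every degree of acceleration?*

### 1.1. Our Contributions

We give such an argument. It rests on two choices.

First, we write the momentum as $\beta=(1-\theta)(1-\gamma)$ and evaluate the dual potential at a point shifted by a fraction $\theta$ toward the optimum. The extrapolation step then becomes a convex combination. Convexity yields a contraction together with a spare negative multiple of the squared movement of the query point.

Second, we measure the local error by the distance to the current primal minimizer. The movement of that minimizer is then handled by the triangle inequality, and the spare term pays for it.

The potential has two terms and there is no case analysis. We use only textbook convex analysis and no result of Yang et al. Table 1 shows that the bounds also improve.

*Table 1.* Bounds up to constants and logarithms. Here $\mu$ is the strong convexity parameter and $\sigma^2$ the gradient variance. Our first entry takes $\alpha=1/2$.

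| | Yang et al. (2026), Theorem C.2 | Theorem 2.4 below |
|---|---|---|
| Rounds for arbitrary $K$ | $\frac{\kappa^4\sigma^2}{\mu^2p^3\epsilon K}+\frac{\kappa^2}{p^2K}+\frac{\kappa}{p}$ | $\frac{\kappa^2\sigma^2}{\mu^2p^2\epsilon K}+\frac{\kappa^2}{pK}+\sqrt{\frac{\kappa}{p}}$ |
| $K$ sufficient for $(\kappa/p)^\alpha$ rounds | $\frac{\kappa^4\sigma^2}{\mu^2p\epsilon}+\kappa$ | $\frac{\kappa\sigma^2}{\mu^2p\epsilon}+\kappa$ |

### 1.2. Related Work

**Distributed optimization.** The accelerated dual method is due to Scaman et al. (2017). Uribe et al. (2020) allow highly accurate approximate dual gradients, and Arjevani et al. (2020) use warm starts with geometrically decreasing tolerances. After Yang et al., the closest work is that of Liu, Sun and Yin (2020). They treat finite sums with a fixed inner budget, large enough to reduce the inner error by a prescribed factor. The idea of charging the warm-start error to the movement of the dual query points appears there, through a potential containing all past movements.

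**(Primal)-dual algorithms.** Du and Hu (2019) analyze the primal-dual gradient method, without momentum, by adding an outer error to the distance from the inner optimizer. Our potential has the same form. Such potentials are also common in stochastic bilevel optimization (Chen et al., 2021).

**Inexact gradient.** Acceleration with gradient errors was studied by Schmidt et al. (2011) and Devolder et al. (2014). Comparing a gradient step with a convex combination of the iterate and the optimum is a standard device (Tseng, 2008; Chambolle & Pock, 2016). From Yang et al. we take the observation that slowing the dual iteration reduces the per-step effect of a gradient error. Lemma 3.1 is an unconstrained counterpart of their Theorem 3.2, whose momentum also contains a factor $1-\theta$. It differs in its potential, in leaving the other factor free, and in retaining the movement term.

## 2. Decentralized Optimization

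**Notations.** We write $|\cdot|$ for the Euclidean norm on $\mathbb R^n$. A matrix $X\in\mathbb R^{M\times n}$ has rows $x^1,\dots,x^M$. Such matrices carry the *averaged* inner product $\langle X,Y\rangle=\frac1M\operatorname{Tr}(XY^\top)$ and its norm $\|\cdot\|$.

The assumptions are those of Yang et al.

**Assumption 2.1.** The mixing matrix $W$ is symmetric, with $-I\preceq W\preceq I$ and $W\mathbf 1=\mathbf 1$. Its second largest singular value is $1-p$, where $p>0$.

**Assumption 2.2.** Every $F_m$ is $L$-smooth and $\mu$-strongly convex. Conditionally on the past, each sampled gradient $g_m(x;\xi)$ has mean $\nabla F_m(x)$ and variance at most $\sigma^2$.

Put $\kappa=L/\mu$ and $\chi=\kappa/p\ge1$. Let $H(X)=\frac1M\sum_mF_m(x^m)$, and let $G(X)$ have rows $g_m(x^m;\xi^m)$. In the averaged inner product, $H$ is $L$-smooth and $\mu$-strongly convex, and $G$ is an unbiased estimate of $\nabla H$ with variance at most $\sigma^2$.

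Multiplication by $U=(I-W)^{1/2}$ is self-adjoint with range $\mathcal S=\{Y:\mathbf 1^\top Y=0\}$. It satisfies

$$\|UY\|^2\le2\|Y\|^2\ \text{ for all }Y,\qquad \|UY\|^2\ge p\|Y\|^2\ \text{ for }Y\in\mathcal S. \tag{2}$$

Let $X_\star=\mathbf 1x_\star^\top$ and $\bar x=\frac1M\sum_mx^m$. We measure accuracy by

$$\|X-X_\star\|^2=|\bar x-x_\star|^2+\frac1M\sum_m|x^m-\bar x|^2, \tag{3}$$

which controls both the error of the average and the disagreement between clients.

### 2.1. Local Accelerated Dual Ascent

**Algorithm 1** (Local ADA; Yang et al., 2026, equation (5)). Start from any $X_0$ and any $\tilde\zeta_0=\zeta_0\in\mathcal S$, for example $\zeta_0=0$. In round $t=0,1,\dots$, set $X_{t,0}=X_t$ and compute

$$\begin{aligned}
X_{t,k+1}&=X_{t,k}-\tau_2\big[\tfrac1MG(X_{t,k})+\tilde\zeta_t\big]\quad(0\le k<K),\qquad X_{t+1}=X_{t,K},\\
\zeta_{t+1}&=\tilde\zeta_t+\tau_1(I-W)X_{t+1},\qquad \tilde\zeta_{t+1}=\zeta_{t+1}+\beta(\zeta_{t+1}-\zeta_t).
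\end{aligned}$$

Each round communicates once. To remove the factors of $M$, put $\eta=\tau_2/M$ and $\tau=M\tau_1$, and define $\lambda_t,y_t\in\mathcal S$ by $U\lambda_t=M\zeta_t$ and $Uy_t=M\tilde\zeta_t$. Then $y_0=\lambda_0$, and the same iteration reads

$$\begin{aligned}
X_{t,k+1}&=X_{t,k}-\eta\,[G(X_{t,k})+Uy_t],\\
\lambda_{t+1}&=y_t+\tau UX_{t+1},\qquad y_{t+1}=\lambda_{t+1}+\beta(\lambda_{t+1}-\lambda_t).
\end{aligned} \tag{4}$$

### 2.2. Convergence

For the Lagrangian $\mathcal L(X,\lambda)=H(X)+\langle\lambda,UX\rangle$, define the primal minimizer and the dual gap by

$$Z(\lambda)=\arg\min_X\mathcal L(X,\lambda),\qquad \phi(\lambda)=H(X_\star)-\mathcal L(Z(\lambda),\lambda).$$

The following properties are standard (see Scaman et al., 2017). Appendix A recalls the proof.

**Proposition 2.3.** *On $\mathcal S$, the function $\phi$ is $(2/\mu)$-smooth and $(p/L)$-strongly convex, with $\nabla\phi(\lambda)=-UZ(\lambda)$. It attains the minimum value $0$ at some $\lambda_\star\in\mathcal S$. Moreover,*

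$$\|Z(\lambda)-Z(\lambda')\|^2\le\frac2{\mu^2}\|\lambda-\lambda'\|^2,\qquad \|Z(\lambda)-X_\star\|^2\le\frac2\mu\phi(\lambda). \tag{5}$$

The initialization enters our bounds only through

$$R^2=\|X_0-Z(\lambda_0)\|^2+\frac3\mu\phi(\lambda_0),\qquad \Lambda=\log\Big(e+\frac{8R^2}{\epsilon}\Big).$$

**Theorem 2.4.** *Let Assumptions 2.1 and 2.2 hold. Fix any $K\ge1$, $\alpha\in[1/2,1]$ and $\epsilon>0$. Put*

$$K_0=\max\Big\{\kappa,\frac{576\chi\sigma^2}{\mu^2\epsilon}\Big\},\quad q=\Big(1-\frac1{K_0}\Big)^K,\quad \gamma=\frac{\chi^{\alpha-1}}2,\quad h=\frac{1-q}{\gamma+q},\quad \theta=\frac h{72\chi},$$

*and run Algorithm 1 with*

$$\eta=\frac1{\mu K_0},\qquad \tau=\frac{\mu\gamma h}{24},\qquad \beta=(1-\theta)(1-\gamma).$$

*Then $\beta>1/3$, and $\mathbb E\|X_T-X_\star\|^2\le\epsilon$ whenever*

$$T\ge1+36\Big(\chi^\alpha+\frac{3\chi}{e^{K/K_0}-1}\Big)\Lambda. \tag{6}$$

*In particular, the following hold with absolute constants.*

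*(a) For every $K$, the number of rounds needed is*

$$\mathcal O\Big(\max\Big\{\frac{\kappa^2\sigma^2}{\mu^2p^2\epsilon K},\ \frac{\kappa^2}{pK},\ \Big(\frac\kappa p\Big)^\alpha\Big\}\Lambda\Big).$$

*(b) If $K\ge K_0\log(2\chi)$, it is $\mathcal O((\kappa/p)^\alpha\Lambda)$. In this case $\beta=1-\Theta((\mu_\Psi\tau_1)^{1-\alpha})$, where $\mu_\Psi=Mp/L$.*

**Comparison with the original statement.** Since $\kappa\ge1\ge p$, parts (a) and (b) imply the two assertions of Theorem C.2 of Yang et al. That theorem is proved for the criterion $\mathbb E|\bar x-x_\star|^2\le\epsilon$, which ours implies by (3). Its momentum formula is printed with $\mu\tau_1$. As its proof shows, the modulus meant there is the dual one, $\mu_\Psi$.

For the criterion $\mathbb E[F(\bar x)-F(x_\star)]\le\epsilon$ of their main text, replace $\epsilon$ by $2\epsilon/L$ and use smoothness. Finally, when $\epsilon\le1$ and $K=\widetilde{\mathcal O}(1/\epsilon)$, part (a) is $\widetilde{\mathcal O}(1/(\epsilon K))$ up to problem-dependent constants. This is the form stated in their Theorem 2.4(a).

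## 3. Analysis Framework

Let $e_t=X_{t+1}-Z(y_t)$ be the error left by the local steps of round $t$. By Proposition 2.3, the dual update in (4) is

$$\lambda_{t+1}=y_t-\tau\nabla\phi(y_t)+\tau\delta_t,\qquad y_{t+1}=\lambda_{t+1}+\beta(\lambda_{t+1}-\lambda_t), \tag{7}$$

with $\delta_t=Ue_t$. The first lemma is a deterministic statement about (7), valid for arbitrary errors $\delta_t$.

**Lemma 3.1 (dual step).** *Let $\phi$ be any $\ell$-smooth, $\nu$-strongly convex function on a Euclidean space, with minimum $\phi(\lambda_\star)=0$. Suppose that*

$$\beta=(1-\theta)(1-\gamma),\qquad 0<2\theta\le\gamma\le1,\qquad \frac{3\theta\gamma}{\nu}\le\tau\le\frac1{2\ell}.$$

*Define $w_t=(1-\theta)\lambda_t+\theta\lambda_\star$ and $V_t=2\tau\phi(w_t)+\|y_t-w_t\|^2$. Then the iterates (7) satisfy*

$$V_{t+1}\le(1-\theta)V_t-\frac\gamma{12}\|y_{t+1}-y_t\|^2+\frac{4\tau^2}\gamma\|\delta_t\|^2.$$

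The second lemma is the usual estimate for SGD.

**Lemma 3.2 (local steps).** *If $0<\eta\le1/L$ and $q=(1-\eta\mu)^K$, then the iterates (4) satisfy*

$$\mathbb E\|e_t\|^2\le q^2\,\mathbb E\|X_t-Z(y_t)\|^2+(1-q)\frac{\eta\sigma^2}\mu.$$

### 3.1. Proof Sketch for Theorem 2.4

Between two rounds, the target of the local steps moves by $d_t=\|Z(y_{t+1})-Z(y_t)\|$. After scaling, this adds at most $d_t^2/h$ to the local error in Lemma 3.2. Since $Z$ is Lipschitz, the negative term of Lemma 3.1 removes at least $d_t^2/h$ from the dual potential. The stepsize $\tau$ is chosen to make these coefficients equal. The sum of the two errors therefore contracts by $1-\theta$, up to the SGD noise. Appendices B and C give the complete proofs.

## 4. Conclusion

Both regimes of the Local ADA theorem follow from one cancellation between the dual step and the local steps. The bound (6) also describes the transition between them. Its second term decays like $1/K$ up to $K_0$ and exponentially afterwards. The choice $\alpha=1/2$ is admissible for every $K$, including $K=1$. We do not claim that the dependence of $K_0$ on the problem parameters is optimal.

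## A. Proofs for Preliminaries

**Proof of Proposition 2.3.** Since $H$ is $\mu$-strongly convex and $L$-smooth, its convex conjugate $H^*$ is $(1/\mu)$-smooth and $(1/L)$-strongly convex (Rockafellar & Wets, 2009, Proposition 12.60). We have

$$\phi(\lambda)=H(X_\star)+H^*(-U\lambda),\qquad Z(\lambda)=\nabla H^*(-U\lambda).$$

Together with (2), these give the gradient formula, both moduli of $\phi$, and the first bound in (5).

Since $UX_\star=0$, we have $\phi(\lambda)=\mathcal L(X_\star,\lambda)-\min_X\mathcal L(X,\lambda)$. Strong convexity of $\mathcal L(\cdot,\lambda)$ gives the second bound in (5), and hence $\phi\ge0$. Finally, $\sum_m\nabla F_m(x_\star)=0$, so $\nabla H(X_\star)=-U\lambda_\star$ for some $\lambda_\star\in\mathcal S$. Then $Z(\lambda_\star)=X_\star$ and $\phi(\lambda_\star)=0$. $\square$

## B. Proofs for the Inexact Accelerated Gradient Method

**Proof of Lemma 3.1.** Put

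$$s=\lambda_{t+1}-y_t,\qquad u=\lambda_{t+1}-w_t,\qquad v=\lambda_{t+1}-w_{t+1}=\theta(\lambda_{t+1}-\lambda_\star).$$

Since $u-v=(1-\theta)(\lambda_{t+1}-\lambda_t)$, the momentum step reads $y_{t+1}=\lambda_{t+1}+(1-\gamma)(u-v)$. Hence

$$y_{t+1}-w_{t+1}=(1-\gamma)u+\gamma v,\qquad y_{t+1}-y_t=s+(1-\gamma)(u-v). \tag{8}$$

We pass from $V_t$ to $V_{t+1}$ through $Q=2\tau\phi(\lambda_{t+1})+\|u\|^2$.

*The gradient step.* Smoothness and convexity at $y_t$ give

$$\phi(\lambda_{t+1})\le\phi(w_t)+\langle\nabla\phi(y_t),u\rangle+\frac1{4\tau}\|s\|^2.$$

Substituting $\tau\nabla\phi(y_t)=\tau\delta_t-s$ and using $y_t-w_t=u-s$, we get

$$Q\le V_t-\tfrac12\|s\|^2+2\tau\|\delta_t\|\|u\|. \tag{9}$$

*The momentum step.* Strong convexity of $\phi$, and convexity of the squared norm applied to (8), give

$$\begin{aligned}
2\tau\phi(w_{t+1})&\le2\tau(1-\theta)\phi(\lambda_{t+1})-\frac{\nu\tau(1-\theta)}\theta\|v\|^2,\\
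\|y_{t+1}-w_{t+1}\|^2&\le(1-\gamma)\|u\|^2+\gamma\|v\|^2.
\end{aligned}$$

By hypothesis, $\nu\tau(1-\theta)/\theta\ge3\gamma/2$ and $1-\gamma\le1-\theta-\gamma/2$. Adding the two lines yields

$$V_{t+1}\le(1-\theta)Q-\frac\gamma2\big(\|u\|^2+\|v\|^2\big). \tag{10}$$

Insert (9) into (10). Since $(1-\theta)/2\ge\gamma/4$ and $2\tau\|\delta_t\|\|u\|\le\frac\gamma4\|u\|^2+\frac{4\tau^2}\gamma\|\delta_t\|^2$, we obtain

$$V_{t+1}\le(1-\theta)V_t-\frac\gamma4\big(\|s\|^2+\|u\|^2+\|v\|^2\big)+\frac{4\tau^2}\gamma\|\delta_t\|^2.$$

By (8), $\|y_{t+1}-y_t\|^2\le3(\|s\|^2+\|u\|^2+\|v\|^2)$, which finishes the proof. $\square$

## C. Proofs for Local ADA

All iterates have finite second moments, because $\nabla H$ is Lipschitz and the noise has bounded variance.

**Proof of Lemma 3.2.** The function $\frac12\|X\|^2-\eta\mathcal L(X,y_t)$ is convex and satisfies the quadratic upper bound with constant $1-\eta\mu$. Its gradient is therefore $(1-\eta\mu)$-Lipschitz (Nesterov, 2004, Theorem 2.1.5). This gradient is the noiseless local step, and it fixes $Z(y_t)$. As the noise has conditional mean zero,

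$$\mathbb E\|X_{t,k+1}-Z(y_t)\|^2\le(1-\eta\mu)^2\,\mathbb E\|X_{t,k}-Z(y_t)\|^2+\eta^2\sigma^2.$$

Iterate, and use $\sum_{k<K}(1-\eta\mu)^{2k}\le\sum_{k<K}(1-\eta\mu)^k=(1-q)/(\eta\mu)$. $\square$

**Proof of Theorem 2.4.** The definitions give $\gamma h\le1-q$ and $1/\chi\le4\gamma^2\le1$. Consequently,

$$\eta\le\frac1L,\qquad \tau\le\frac\mu{24},\qquad \theta\le\frac{\gamma(1-q)}{18},\qquad 3\theta\gamma=\frac{p\tau}L. \tag{11}$$

Thus $\beta>1/3$ and Lemma 3.2 applies. Lemma 3.1 also applies, on $\mathcal S$, with $\ell=2/\mu$ and $\nu=p/L$. Put

$$A_t=\frac{\mathbb EV_t}{\mu\tau},\qquad B_t=\frac{\mathbb E\|e_t\|^2}{\gamma+q},\qquad d_t=\|Z(y_{t+1})-Z(y_t)\|,\qquad N=\frac{\eta\sigma^2}\mu.$$

*Step 1: the cancellation.* By (2) and (5), $\|\delta_t\|^2\le2\|e_t\|^2$ and $\|y_{t+1}-y_t\|^2\ge\mu^2d_t^2/2$. Divide Lemma 3.1 by $\mu\tau$ and use $\tau=\mu\gamma h/24$ to get

$$A_{t+1}\le(1-\theta)A_t-\frac{\mathbb Ed_t^2}h+\frac{1-q}3B_t. \tag{12}$$

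The triangle inequality and convexity of the square give

$$q^2\|X_{t+1}-Z(y_{t+1})\|^2\le\big(q\|e_t\|+qd_t\big)^2\le q\|e_t\|^2+\frac{q^2}{1-q}d_t^2.$$

Insert this into Lemma 3.2 for round $t+1$, divide by $\gamma+q$, and use $q^2\le(\gamma+q)^2$:

$$B_{t+1}\le qB_t+\frac{\mathbb Ed_t^2}h+hN. \tag{13}$$

Add (12) and (13). Since $q+(1-q)/3\le1-\theta$ by (11),

$$A_{t+1}+B_{t+1}\le(1-\theta)(A_t+B_t)+hN. \tag{14}$$

*Step 2: the initial value.* Convexity gives $\phi(w_0)\le\phi(\lambda_0)$. Strong convexity and (11) give

$$\|y_0-w_0\|^2=\theta^2\|\lambda_0-\lambda_\star\|^2\le\frac{2\theta^2L}p\phi(\lambda_0)\le\tau\phi(\lambda_0).$$

So $A_0\le3\phi(\lambda_0)/\mu$. Lemma 3.2 gives $B_0\le\|X_0-Z(\lambda_0)\|^2+hN$. Hence $A_0+B_0\le R^2+hN$, and (14) with $h/\theta=72\chi$ yields

$$A_t+B_t\le(1-\theta)^tR^2+72\chi N.$$

*Step 3: the output.* Write $X_{t+1}-X_\star=e_t+[Z(y_t)-Z(w_t)]+[Z(w_t)-X_\star]$. By (5),

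$$\|X_{t+1}-X_\star\|^2\le2\|e_t\|^2+4\Big(\frac2{\mu^2}\|y_t-w_t\|^2+\frac2\mu\phi(w_t)\Big).$$

Since $\gamma+q\le2$ and $\tau\le\mu/2$, the right side has expectation at most $4(A_t+B_t)$. Therefore

$$\mathbb E\|X_T-X_\star\|^2\le4(1-\theta)^{T-1}R^2+\frac{288\chi\sigma^2}{\mu^2K_0}.$$

The second term is at most $\epsilon/2$ by the choice of $K_0$. The first is at most $\epsilon/2$ once $T\ge1+\Lambda/\theta$. Because $q\le e^{-K/K_0}$ and $\gamma\le1/2$,

$$\frac1\theta=72\chi\Big(\gamma+\frac{(1+\gamma)q}{1-q}\Big)\le36\Big(\chi^\alpha+\frac{3\chi}{e^{K/K_0}-1}\Big).$$

This proves that (6) suffices.

Part (a) follows from $e^{K/K_0}-1\ge K/K_0$. In part (b), $e^{K/K_0}-1\ge\chi$, which gives the stated number of rounds. There we also have $q\le1/(2\chi)\le\gamma\le1/2$, so $\gamma h\in[1/4,1]$ and

$$\mu_\Psi\tau_1=\frac{p\tau}L=\frac{\gamma h}{24\chi}=\Theta(1/\chi).$$

Finally, $\gamma\le1-\beta\le2\gamma$, so $1-\beta=\Theta(\chi^{\alpha-1})=\Theta((\mu_\Psi\tau_1)^{1-\alpha})$. $\square$
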